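\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\fut}{\Diamond^{\mathsf{ns}}}
\newcommand{\past}{\overleftarrow{\Diamond}^{\mathsf{ns}}}
\newcommand{\ltl}{\mathsf{LTL}}
\newcommand{\mtl}{\mathsf{MTL}}
\newcommand{\mitl}{\mathsf{MITL}}
\newcommand{\tptl}{1\text{-}\mathsf{TPTL}}
\newcommand{\patptl}{\mathsf{PA}\text{-}\tptl}
\newcommand{\nneg}{\mathsf{NA}^{-}\text{-}\tptl}
\newcommand{\npos}{\mathsf{NA}^{+}\text{-}\tptl}
\newcommand{\anch}{\mathsf{anch}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
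\newcommand{\step}[2]{\medskip\noindent\textbf{(#1) #2.}}

\title[Decidability of Partially Adjacent 1-TPTL]{A Direct Decidability Proof for Partially Adjacent One Variable TPTL over Finite Timed Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Timed Propositional Temporal Logic, Partial Adjacency, Satisfiability, Finite Timed Words, Higman's Lemma}

\begin{document}

\begin{abstract}
Timed Propositional Temporal Logic with one freeze variable (1-TPTL) has an undecidable satisfiability problem when both Until and Since are available. Krishna, Madnani, Nag and Pandya proved that its partially adjacent fragment is decidable over finite timed words. This fragment leaves timing constraints unrestricted in one direction of time and requires them to be non-adjacent in the other. Their proof passes through several intermediate logics and ends with the decidability of a fragment of Metric Temporal Logic.

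We give a short direct proof of the same theorem, by computing a bound on the length of a shortest model. The main observation is that, under non-adjacency in the past, the effect of a prefix on a formula frozen at a later time $v$ is a step function of $v$ with boundedly many steps. Beyond elementary facts, we use only the translation of LTL into finite automata and Higman's lemma. No result about timed logics or timed automata is assumed.
\end{abstract}

\maketitle

\section{Introduction}

Metric Temporal Logic ($\mtl$) \cite{Koy90} describes real-time behaviour by attaching intervals to the modalities Until and Since. For instance, $\top\until_{[1,3]}b$ asks for a $b$ between one and three time units from now, and $\top\since_{[1,1]}b$ asks for a $b$ exactly one time unit ago. Intervals of the second kind are called punctual.

Satisfiability of the full logic is undecidable \cite{AH93}. Alur, Feder and Henzinger \cite{AFH96} obtained the decidable logic $\mitl$ by forbidding punctual intervals. Ouaknine and Worrell \cite{OW07} kept punctuality, dropped Since, and proved decidability over finite timed words. Madnani, Krishna and Pandya \cite{MKP14} extended this to partially punctual $\mtl$, which has both modalities but allows punctual intervals on only one of them.

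Timed Propositional Temporal Logic \cite{AH94} measures time with variables. The freeze quantifier $x.\varphi$ stores the current time in $x$, and a constraint $T-x\in I$ compares the time $T$ of another position with the stored value. Even in the one variable fragment $\tptl$ it is pointless to forbid punctual intervals, because $[1,1]=[0,1]\cap[1,2]$. Krishna, Madnani, Mazo and Pandya \cite{KMMP21,KMMP23} therefore introduced \emph{non-adjacency}: intervals bound by the same quantifier may not meet end to end, except at $0$. Krishna, Madnani, Nag and Pandya \cite{KMNP24} then showed that over finite timed words it is enough to impose this on one side of $0$. The resulting logic is \emph{partially adjacent} $\tptl$, written $\patptl$, and its decidability is the subject of this paper. The separate hardness results of \cite{KMNP24} on open constraints are not considered here.

The proof in \cite{KMNP24}, which is the only one we know of, is a chain of reductions. The formula is first translated into the logic $\mathsf{PnEMTL}$, using a strengthening of a theorem of \cite{KMMP23}. The past modalities are then reduced to $\mathsf{EMITL}_{0,\infty}$ and on to $\mitl$. The future modalities are reduced to $\mathsf{RatMTL}$ \cite{KMP17} and on to future $\mtl$. Both branches use oversampling, that is, they insert auxiliary positions into the models. The outcome is a partially punctual formula, which is decided by \cite{MKP14} and so ultimately by the alternating timed automata of \cite{OW07}.

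We replace this whole chain by two arguments about the models themselves. Suppose that the past is the restricted direction.
\begin{enumerate}
\item The body of a freeze quantifier is checked by a finite automaton whose transitions depend on the frozen time $v$. We show that the set of states reachable on a prefix changes only boundedly often as $v$ ranges over the times after that prefix (Lemma~\ref{lem:steps}). The reason is monotonicity on unit intervals, and this is the only use of non-adjacency.
\item A prefix can therefore be summarised by boundedly many labelled time points for this step function, together with one point for each time a subformula has been asserted. By Higman's lemma, in a long model some summary embeds into a later one. The part between them can then be cut out.
\end{enumerate}

Several ingredients come from earlier work. Flattening is standard in this area, and reading constraints as letters of an anchored word is taken from \cite{KMMP21}. Our splitting of runs into unit blocks is related to the oversampling at integer times in \cite{KMMP21,KMMP23}. That the past fragment of $\mitl$ needs only bounded memory was shown by Maler, Nickovic and Pnueli \cite{MNP05}, and for timed words by Akshay et al.\ \cite{ACGGS26}; Lemma~\ref{lem:steps} is a counterpart for $\tptl$. Sorting time points by fractional part in order to apply Higman's lemma is the method of \cite{AJ98,OW07,LW08}, and the model checking algorithm of \cite{OW07} already combines a bounded component with an unbounded one. For timed automorphisms see \cite{FHL10,CLP20}, and for bounds on controlled sequences see \cite{SS11}. What we add is Lemma~\ref{lem:steps}, and the summary through which these methods apply directly to $\patptl$.

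\section{Preliminaries}

Let $\Sigma$ be a finite set of propositions. A \emph{timed word} over $\Sigma$ is a finite sequence $\rho=(\sigma_1,\tau_1)\cdots(\sigma_n,\tau_n)$ with $\sigma_i\subseteq\Sigma$ and real time stamps $\tau_1\le\dots\le\tau_n$. Its length is $|\rho|=n$. Words are non-empty unless we say otherwise. We call $\rho$ \emph{standard} if $\tau_1=0$ and no $\sigma_i$ is empty; these are the timed words of \cite{KMNP24}. Intervals in formulae are non-empty, may be open, half-open or closed, and have endpoints in $\Z\cup\{-\infty,\infty\}$.

\subsection{Linear Temporal Logic}
We work in negation normal form, as this is the form in which partial adjacency is defined. The formulae of $\ltl$ are
\[
\varphi::= a\mid\neg a\mid\top\mid\bot\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid
\varphi\until\varphi\mid\varphi\since\varphi\mid\Box\varphi\mid{\boxminus}\varphi
\qquad(a\in\Sigma).
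\]
They are evaluated at positions of words $\sigma_1\cdots\sigma_n$, and the modalities are strict. Thus $\varphi_1\until\varphi_2$ holds at $i$ if $\varphi_2$ holds at some $j>i$ and $\varphi_1$ holds everywhere strictly between $i$ and $j$, while $\Box\varphi$ holds at $i$ if $\varphi$ holds at all $j>i$. The modalities $\since$ and $\boxminus$ are their mirror images. We put $\fut\varphi=\varphi\vee(\top\until\varphi)$ and $\past\varphi=\varphi\vee(\top\since\varphi)$. Since this semantics is first-order, we have the following case of B\"uchi's theorem.

\begin{theorem}[\cite{Buc60}]\label{thm:ltl}
From an $\ltl$ formula one can compute a nondeterministic finite automaton (NFA) accepting exactly the finite words at whose first position the formula holds.
\end{theorem}

\subsection{Timed Propositional Temporal Logic}
The logic $\tptl$ adds the constructs $x.\varphi$ and $T-x\in I$ to this grammar. A constraint $x-T\in I$ is read as $T-x\in -I$. Formulae are evaluated at a position $i$ of a timed word $\rho$, with a real value $v$ for $x$:
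\[
\rho,i,v\models x.\varphi\iff\rho,i,\tau_i\models\varphi,
\qquad\qquad
\rho,i,v\models T-x\in I\iff\tau_i-v\in I.
\]
The other connectives behave as in $\ltl$ and leave $v$ unchanged. A constraint is \emph{bound} by the nearest quantifier above it, and is \emph{free} if there is none. A formula without free constraints is \emph{closed}, and its truth does not depend on $v$. A \emph{model} of $\varphi$ is a standard timed word $\rho$ with $\rho,1,0\models\varphi$. A formula is \emph{satisfiable} if it has a model.

\subsection{Higman's Lemma}
Write $w\sqsubseteq w'$ if the word $w$ can be obtained from $w'$ by deleting zero or more letters.

\begin{theorem}[\cite{Hig52}]\label{thm:higman}
For every infinite sequence $w_1,w_2,\dots$ of finite words over a finite alphabet there are $i<j$ with $w_i\sqsubseteq w_j$.
\end{theorem}

\section{Satisfiability Checking for Partially Adjacent 1-TPTL}

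\subsection{Partially Adjacent TPTL}
We recall the definitions of \cite{KMNP24}. A set $\I$ of intervals is \emph{negatively non-adjacent} if there are no $I,I'\in\I$, equal or distinct, with $\sup I=\inf I'<0$. It is \emph{positively non-adjacent} if there are none with $\sup I=\inf I'>0$.

A formula is in $\nneg$ if, for each of its quantifiers, the intervals of the constraints bound by that quantifier form a negatively non-adjacent set. The class $\npos$ is defined likewise, and $\patptl$ is the union of the two classes. For example,
\[
x.\Bigl(a\until\bigl(T-x\in[1,1]\wedge(b\since T-x\in(-3,-2))\bigr)\Bigr)
\]
is in $\nneg$ but not in $\npos$.

\begin{theorem}\label{thm:main}
Satisfiability of $\patptl$ over finite timed words is decidable. Moreover, from a $\patptl$ formula one can compute a number $H$ such that the formula, if satisfiable, has a model of length at most $H$.
\end{theorem}

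\subsection{Runs with a Frozen Time}
The proof needs one auxiliary notion. Let $\I$ be a finite set of intervals, regarded as additional propositions. Let $\A$ be an NFA whose letters are sets of propositions and of intervals from $\I$. For $v\in\R$, a \emph{$v$-run} of $\A$ on a possibly empty timed word $(\sigma_1,\tau_1)\cdots(\sigma_n,\tau_n)$ is a path in $\A$ labelled $(\sigma_1\cup G_1)\cdots(\sigma_n\cup G_n)$, where
\[
G_j\subseteq\{I\in\I:\tau_j-v\in I\}\qquad(1\le j\le n).
\]
The run is \emph{accepting} if it leads from an initial state to a final state. A run may ignore constraints that are true. Hence making more constraints true never destroys a run.

\subsection{Proof of Theorem \ref{thm:main}}
Steps (1) and (2) are routine preparation, and step (3) is the main observation. Steps (4)--(6) shorten long models.

\step{1}{Normalising the formula}
We reduce to the question whether a closed $\nneg$ formula holds at the first position of some timed word, standard or not. The reduction preserves the length of the word.

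In a model, a free constraint $T-x\in I$ is evaluated with $x=\tau_1$. Write $I=J_1\cap J_2$, where each $J_h$ has at most one finite endpoint, and replace the constraint by
\[
\textstyle\bigwedge_{h=1,2}\;x.\past({\boxminus}\bot\wedge T-x\in-J_h).
\]
As ${\boxminus}\bot$ identifies the first position, this has the same meaning, and it creates no adjacency. Next, conjoin $\bigvee\Sigma\wedge\Box\bigvee\Sigma$. The resulting formula $\varphi$ excludes empty letters. It is also closed, so it is unaffected by shifting all time stamps. We may therefore drop the requirement that words be standard.

If $\varphi$ is in $\npos$, form $\overline\varphi$ by exchanging $\until$ with $\since$ and $\Box$ with $\boxminus$, and replacing each $I$ by $-I$. Then $\varphi$ holds at the first position of $\rho$ iff $\overline\varphi$ holds at the last position of $(\sigma_n,-\tau_n)\cdots(\sigma_1,-\tau_1)$. So we may replace $\varphi$ by $\fut(\Box\bot\wedge\overline\varphi)$, which is in $\nneg$. Finally, since $\varphi$ is closed, we may assume that it begins with a quantifier.

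\step{2}{From the formula to automata}
Give each occurrence of a subformula $x.\chi$ of $\varphi$ a fresh proposition $p$. Let $P$ be the set of these propositions, and let $p_0$ be the one given to $\varphi$. Let $\psi_p$ be $\chi$ with its maximal subformulae of the form $x.\chi'$ replaced by their propositions. Then $\psi_p$ has no quantifiers, and its set $\I_p$ of intervals is negatively non-adjacent.

From now on, timed words are over $\Sigma\cup P$. A \emph{request} of $\rho$ is a pair $(i,p)$ with $p\in\sigma_i\cap P$. It is \emph{met} in $\rho$ if $\rho,i,\tau_i\models\psi_p$. We call $\rho$ \emph{good} if $p_0\in\sigma_1$ and all its requests are met.

There is a good word of length $n$ iff $\varphi$ holds at the first position of some word of length $n$. Indeed, a word satisfying $\varphi$ becomes good when each $p$ is placed exactly where its subformula holds. Conversely, in a good word each $p$ implies its subformula. This follows by induction from the innermost quantifiers outwards, because propositions of $P$ are never negated.

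Let $\alpha_p$ be the $\ltl$ formula obtained from $\psi_p$ by reading each constraint $T-x\in I$ as the proposition $I$. Take a new proposition $\anch$, and let $\A_p$ be the NFA that Theorem~\ref{thm:ltl} gives for $\fut(\anch\wedge\alpha_p)$ over the propositions $\Sigma\cup P\cup\{\anch\}\cup\I_p$. Write $\rho^{(i)}$ for $\rho$ with $\anch$ added at position $i$. The propositions $I$ are never negated in $\alpha_p$, so
\begin{equation}\label{eq:met}
(i,p)\text{ is met in }\rho\iff\A_p\text{ has an accepting $\tau_i$-run on }\rho^{(i)}.
\tag{$*$}
\end{equation}
We take the state sets of the $\A_p$ to be disjoint and call their union $Q$. A run means a run of one of the $\A_p$. Let $K\ge1$ be an integer such that all finite endpoints of intervals in $\varphi$ lie in $[-K,K]$, and put
\[
N=K+1+K^2|Q|^2 .
\]

\step{3}{The past has boundedly many steps}
Let $\rho$ be a timed word with last time stamp $t$. For $v\ge t$, define
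\[
f_\rho(v)=\{q\in Q:\text{some $v$-run on $\rho$ leads from an initial state to }q\}.
\]
By \eqref{eq:met}, this is all that a request made after $\rho$, at time $v$, needs to know about $\rho$. A \emph{jump} of a function is a point at which it is not locally constant. Let $B_\rho$ consist of $t$ and the jumps of $f_\rho$.

\begin{lemma}\label{lem:steps}
$B_\rho\subseteq[t,t+K]$ and $|B_\rho|\le N$.
\end{lemma}

\begin{proof}
Shift time so that $t=0$. For $v>K$ all differences $\tau_j-v$ are below $-K$, so $f_\rho$ is constant on $(K,\infty)$. This gives the inclusion. It remains to show that $f_\rho$ has at most $K^2|Q|^2$ jumps that are not integers.

For $m\ge0$, let $\rho_m$ be the possibly empty factor of $\rho$ with time stamps in $(-m-1,-m]$. For $q,q'\in Q$, let $g_{m,q,q'}(v)$ be $1$ if some $v$-run on $\rho_m$ leads from $q$ to $q'$, and $0$ otherwise. Since $\rho=\cdots\rho_2\rho_1\rho_0$, these values determine $f_\rho(v)$.

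Fix $m,q,q'$, with $q$ a state of $\A_p$. Fix an integer $k$ with $0\le k<K$, and let $v$ increase through $(k,k+1)$. For each time stamp $\tau$ of $\rho_m$, the difference $\tau-v$ decreases and stays within
\[
(c-1,\,c+1),\qquad\text{where } c=-(k+m+1)<0 .
\]
So $c$ is the only endpoint that any of these differences can meet. If $c$ is not the supremum of an interval of $\I_p$, then a constraint $\tau-v\in I$ with $I\in\I_p$ can only change from true to false. Otherwise, by negative non-adjacency, $c$ is not the infimum of an interval of $\I_p$, and such a constraint can only change from false to true. In both cases $g_{m,q,q'}$ is monotone on $(k,k+1)$, and so has at most one jump there.

If $m\ge K$, then $c<-K$ is not an endpoint at all, and $g_{m,q,q'}$ is constant on $(k,k+1)$. Hence $f_\rho$ has at most $K|Q|^2$ jumps in each of the $K$ intervals $(k,k+1)$.
\end{proof}

Write $f_\rho(b^+)$ for the value of $f_\rho$ immediately to the right of $b$. The function $f_\rho$ is determined by the finite set $B_\rho$ and the values $f_\rho(b)$ and $f_\rho(b^+)$ for $b\in B_\rho$.

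\step{4}{Summaries}
Let $\rho$ again have last time stamp $t$. For a request $(i,p)$ of $\rho$, let $S_\rho(i,p)$ be the set of states of $\A_p$ reached from an initial state by $\tau_i$-runs on $\rho^{(i)}$. The \emph{summary} $M(\rho)$ is the set of the following pairs, each consisting of a label and a time point:
\begin{itemize}
\item[(a)] the pair $\bigl(|B_\rho|,\ t\bigr)$;
\item[(b)] the pair $\bigl((f_\rho(b),f_\rho(b^+)),\ b\bigr)$, for each $b\in B_\rho$;
\item[(c)] the pair $\bigl(S_\rho(i,p),\ \max(\tau_i,\,t-K-1)\bigr)$, for each request $(i,p)$ of $\rho$.
\end{itemize}
By Lemma~\ref{lem:steps}, the labels belong to the fixed finite disjoint union
\[
\Lambda=\{1,\dots,N\}\sqcup(2^Q\times2^Q)\sqcup2^Q .
\]
At most $N+|\rho|$ distinct time points occur, and they lie in $[t-K-1,\,t+K]$.

\begin{lemma}\label{lem:replace}
Let $M(\rho)\subseteq M(\rho')$. Let $\rho'\eta$ be a timed word in which all requests are met, where $\eta$ may be empty. Then $\rho\eta$ is also a timed word in which all requests are met.
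\end{lemma}

\begin{proof}
By (a), the words $\rho$ and $\rho'$ end at the same time $t$, so $\rho\eta$ is a timed word. Also by (a), $|B_\rho|=|B_{\rho'}|$. By (b), $B_\rho\subseteq B_{\rho'}$ with matching labels. Hence $B_\rho=B_{\rho'}$ and $f_\rho=f_{\rho'}$. We now check the requests of $\rho\eta$ using \eqref{eq:met}.

Consider a request made in $\eta$, at time $v\ge t$. It is met in $\rho'\eta$ by an accepting $v$-run, whose state after $\rho'$ lies in $f_{\rho'}(v)=f_\rho(v)$. We can therefore replace the part of this run on $\rho'$ by a $v$-run on $\rho$, and the request is met in $\rho\eta$.

Consider a request $(i,p)$ made in $\rho$, at time $v=\tau_i$. By (c), $\rho'$ has a request $(i',p')$, made at some time $v'$, such that $S_{\rho'}(i',p')=S_\rho(i,p)$ and either $v=v'$ or $v,v'\le t-K-1$. Since $(i',p')$ is met in $\rho'\eta$, some $v'$-run on $\eta$ leads from a state of $S_\rho(i,p)$ to a final state. This run lies in $\A_p$, because it starts there. It is also a $v$-run: if $v\ne v'$, then every time stamp of $\eta$ exceeds both $v$ and $v'$ by more than $K$, so the same constraints hold. Thus $(i,p)$ is met in $\rho\eta$.
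\end{proof}

\step{5}{Summaries as words}
Write each time point of $M(\rho)$ as $t+c+r$, with $c\in C=\{-K-1,\dots,K\}$ and $r\in[0,1)$. Let $0=r_1<\dots<r_\ell$ be the values of $r$ that occur. Define
\[
\code(\rho)=d_1\cdots d_\ell,\qquad
d_h=\{(\lambda,c)\in\Lambda\times C:(\lambda,\ t+c+r_h)\in M(\rho)\}.
\]
This is a word of length at most $N+|\rho|$ over the finite alphabet $\Delta=2^{\Lambda\times C}$.

A \emph{timed automorphism} is an increasing bijection $\pi:\R\to\R$ with $\pi(s+1)=\pi(s)+1$ for all $s$. It acts on timed words and on summaries by moving their time points. It preserves every comparison of a difference $s-s'$ with an integer, so the $v$-runs on a word are exactly the $\pi(v)$-runs on its image. Since $\pi$ also preserves jumps, right limits and maxima, we get $M(\pi\rho)=\pi M(\rho)$.

\begin{lemma}\label{lem:embed}
If $\code(\rho)\sqsubseteq\code(\rho')$, then $M(\pi\rho)\subseteq M(\rho')$ for some timed automorphism $\pi$.
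\end{lemma}

\begin{proof}
Use primes for the data of $\rho'$, and choose a strictly increasing map $e$ with $d_h=d'_{e(h)}$ for all $h$. A label of type (a) occurs in the first letter of a code and in no other, so $e(1)=1$. By linear interpolation, there is an increasing bijection $\theta$ of $[0,1)$ with $\theta(r_h)=r'_{e(h)}$ for all $h$. Put
\[
\pi(t+c+r)=t'+c+\theta(r)\qquad(c\in\Z,\ r\in[0,1)).
\]
This is a timed automorphism. If $(\lambda,t+c+r_h)\in M(\rho)$, then $(\lambda,c)\in d_h=d'_{e(h)}$, and so $(\lambda,\pi(t+c+r_h))\in M(\rho')$.
\end{proof}

\step{6}{Bounding the length}
Let $\rho$ be a shortest good word, and let $n=|\rho|$. Write $\rho_{\le j}$ for its prefix of length $j$, and put $w_j=\code(\rho_{\le j})$. Suppose that $w_i\sqsubseteq w_j$ for some $1\le i<j\le n$, and write $\rho=\rho_{\le j}\,\eta$. By Lemmas~\ref{lem:embed} and~\ref{lem:replace}, for some $\pi$ all requests of the timed word $(\pi\rho_{\le i})\,\eta$ are met. Its first letter still contains $p_0$. So it is good and shorter than $\rho$, a contradiction. Therefore
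\begin{equation}\label{eq:bad}
|w_j|\le N+j\ \text{ for all }j,\qquad w_i\not\sqsubseteq w_j\ \text{ for all }i<j.
\tag{$**$}
\end{equation}

Now consider all finite sequences of words over $\Delta$ that satisfy \eqref{eq:bad}, whether or not they come from timed words. Ordered by extension, they form a tree. The tree is finitely branching by the first condition. It has no infinite branch by the second condition and Theorem~\ref{thm:higman}. By K\"onig's lemma it is finite, and we can compute its height $H$ from $\Delta$ and $N$ by listing its levels until one is empty. Then $n\le H$. Steps (1) and (2) preserve lengths, so the input formula, if satisfiable, has a model of length at most $H$.

To decide satisfiability, go through all sequences $\sigma_1\cdots\sigma_n$ of non-empty subsets of $\Sigma$ with $1\le n\le H$. For each of them, unfolding the semantics of the input formula gives a Boolean combination of conditions $\tau_j-\tau_i\in I$ on real unknowns $0=\tau_1\le\dots\le\tau_n$. This is a finite disjunction of systems of linear inequalities with integer coefficients, so its solvability is decidable. \qed

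\begin{remark}
Lemma~\ref{lem:steps} fails without negative non-adjacency. Take $\psi_p=\top\since(a\wedge T-x\in[-1,-1])$. Every $a$ at a time $\tau\in(t-1,t)$ then forces a jump of $f_\rho$ at $\tau+1$. The number of jumps is unbounded, and the labels of type (a) no longer come from a finite set.
\end{remark}

\section{Conclusion}

We have proved directly that $\patptl$ has a computable bound on the length of shortest models, and hence decidable satisfiability, over finite timed words. The proof shows why the two directions of time can be treated differently. The summary of a prefix may hold any number of requests, because deleting requests does no harm. What the prefix offers to later requests is kept exactly, and non-adjacency bounds the size of that information. The gain is in simplicity and not in efficiency: $\patptl$ contains future $\mtl$, whose satisfiability problem over finite timed words is not primitive recursive \cite{OW07}.

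\end{document}
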